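# Mean field limits on log-concave inference at every sample size and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can $P$ parameters be recovered from finitely many linear measurements when the noise has correlated components or hard boundaries? For independent scalar noise and large random designs, statistical mechanics gives an answer: evaluate the Fisher information after blurring the noise at the scale of the inference error itself. We show that this principle extends to log-concave noise with dependent components, at finite size and with a fixed design. First, we prove a Cramér–Rao bound with explicit constants in terms of smoothed Fisher information. It limits the worst-case error of all estimators and assumes no independence. Second, when the noise consists of independent blocks, each measuring linearly independent combinations of the parameters, a matrix self-consistency equation determines the posterior covariance up to a universal factor, in the sense of an average over its logarithmic spectrum. Any log-concave prior can be included. Third, for estimating the location of an arbitrary log-concave density in $\mathbb R^P$, the equation gives the minimax error covariance up to a polylogarithmic factor in $P$, in the same sense. If the density has an irreducible symmetry group, it gives the minimax mean squared error up to a universal constant, for every dimension and every sample size $N\ge2$.

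## I. INTRODUCTION

Classical statistics measures the value of an observation by its Fisher information. This measure is reliable when the error of inference is so small that the noise density looks smooth on its scale. Two common situations violate that requirement. If the number of parameters is comparable to the number of measurements, the error is not small. If the noise is bounded, its density may not be smooth on any scale.

Advani and Ganguli [1] studied the first situation with the replica method. For a Gaussian design, i.i.d. noise and measurement density $\alpha=N/P$, they found that the error $q$ of the best convex procedure obeys, for log-concave noise,
$$
q=\frac{1}{\alpha J[\epsilon_q]}. \tag{1}
$$
Here $J[\epsilon_q]$ is the Fisher information of the noise after a Gaussian of variance $q$ is added to it. This agrees with [2,3], and [1] extends it to i.i.d. priors. Later work proved the corresponding Bayesian formula [4] and found when convex penalties attain it [5,6]. These are limit theorems for random designs.

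Smoothed Fisher information has also appeared in finite-sample location estimation [7]. In high dimensions, Gupta, Lee and Price [8] bound the error from above for general noise, provided the sample size exceeds the effective dimension by a factor that grows as the smoothing shrinks. Instance-optimal rates are known in one dimension through two-point testing [9], and finite-sample rates for regression with non-regular scalar noise have been studied in [10]. To our knowledge, no characterization of the optimal error has been available for a general log-concave noise vector.

Here we show that (1) supplies one. The proofs use convex geometry in place of an average over random designs.

### A. Inference framework

We observe
$$
y=Xs^0+\epsilon,
$$
where $X$ is a fixed $n\times P$ matrix of rank $P$, and $\epsilon$ has a known log-concave density $p$ on $\mathbb R^n$.

We speak of a *block model* when the measurements split as $y^\mu=X_\mu s^0+\epsilon^\mu$, $\mu=1,\dots,N$, where the vectors $\epsilon^\mu$ are independent and each $X_\mu$ has linearly independent rows. Blocks may differ in size and distribution, and may have any log-concave dependence internally. Regression has blocks of one row. Location estimation has $X_\mu=I$.

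Let $\hat s$ and $\Gamma$ be the mean and covariance of the flat-prior posterior, which is proportional to $p(y-Xs)$. Both $\hat s-s^0$ and $\Gamma$ are functions of $\epsilon$ alone, and
$$
M=\mathbb E\,\Gamma=\mathbb E(\hat s-s^0)(\hat s-s^0)^T .
$$
The estimator $\hat s$ is Pitman's. It has the smallest error matrix among translation equivariant estimators. For every quadratic loss with matrix $L\succeq0$, the minimax risk over all estimators is $\operatorname{tr}(LM)$ [12].

Write $J(R)$ for the Fisher information matrix of $\epsilon+\mathcal N(0,R)$, and $J_\mu(R)$ for its analogue in block $\mu$. We compare positive definite $P\times P$ matrices through
$$
\Delta(S,T)=\frac1P\sum_{j=1}^P\bigl|\log\lambda_j(S^{-1}T)\bigr| ,
$$
where the $\lambda_j$ are eigenvalues. If $\Delta(S,T)\le C$, then all but a fraction $\delta$ of these eigenvalues lie in $[e^{-C/\delta},e^{C/\delta}]$. Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

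We ask three questions.

1. When does smoothed Fisher information limit inference from unsmoothed data?
2. When can that limit be attained?
3. Which amount of smoothing describes the true error?

Proofs are collected in the appendices.

## II. RESULTS

### A. From the classical bound to a smoothed bound

With $F=X^TJ(0)X$, the classical Cramér–Rao bound implies $\operatorname{tr}(FM)\ge P$. It says nothing for noise that is uniform on a convex body, where $J(0)$ is infinite.

Smoothing makes the information finite. But it also makes inference harder, so a lower bound for smoothed data need not hold for the original data. The loss turns out to be controlled by one number,
$$
d(R)=\operatorname{tr}\bigl(R\,J(R)\bigr).
$$
It can be read as the number of degrees of freedom of the added Gaussian that remain visible through the noise.

**Theorem 1 (smoothed Cramér–Rao bound).** *Let $\epsilon$ be any log-concave vector, let $R\succ0$, and put $F=X^TJ(R)X$. Then*
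$$
\operatorname{tr}(FM)\ \ge\ \Bigl(\sqrt P-\sqrt{d(R)}\Bigr)_+^2 . \tag{2}
$$

Thus the classical bound survives, with its constant, as long as $d(R)\ll P$. For i.i.d. scalar noise and $R=qI$, the threshold $d(R)=P$ is exactly equation (1).

There is a converse on the other side of the threshold.

**Theorem 2 (attainability).** *In a block model, let $R$ be block diagonal with blocks $R_\mu\succ0$, and put $F=X^TJ(R)X$. There is a universal $C_0$ such that, if*
$$
R_\mu\succeq C_0\log(2P)\,X_\mu F^{-1}X_\mu^T\quad\text{for all }\mu,
$$
*then $M\preceq C F^{-1}$.*

### B. Mean field theory for a fixed design

Theorems 1 and 2 suggest smoothing each block by the error that inference induces in it. For $S\succ0$, define
$$
\mathcal F(S)=\sum_{\mu=1}^N X_\mu^T\,J_\mu\bigl(X_\mu SX_\mu^T\bigr)\,X_\mu ,
$$
and consider the self-consistency equation
$$
\Sigma^{-1}=\kappa\,\mathcal F(\Sigma). \tag{3}
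$$
For i.i.d. scalar noise, unit rows and $X^TX=\alpha I$, the ansatz $\Sigma=qI$ with $\kappa=1$ gives (1). In general we need $\kappa>1$, since for square $X$ there is no solution at $\kappa=1$. One may fix $\kappa=2$. Equation (3) resembles the fixed point equation for Lewis weights [13].

**Theorem 3 (mean field law).** *In every log-concave block model, and for every $\kappa>1$, equation (3) has a unique solution $\Sigma\succ0$, and*
$$
\mathbb E\,\Delta(\Gamma,\Sigma)\le C\,\frac{\kappa^2}{\kappa-1}. \tag{4}
$$

The constant does not depend on the design, the noise laws, the dimension, or the number and sizes of the blocks. The matrix $\Gamma$ is random and couples all the measurements. In contrast, $\Sigma$ is deterministic, and (3) requires only expectations over one block at a time. In particular, (3) gives the typical volume radius of the posterior covariance ellipsoid up to a constant factor.

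The main obstacle is that the posterior might be very thin, or very long, in many directions that change with the data. A calculation on single blocks would not locate its scale. Appendix C excludes this: the conditional covariances of a jointly log-concave law stay, on average, within bounded $\Delta$-distance of one deterministic matrix. This step uses the solution of Bourgain's slicing problem [11].

### C. Location inference without a prior

Suppose $y^\mu=s^0+\epsilon^\mu$, where $\epsilon^1,\dots,\epsilon^N$ are i.i.d. in $\mathbb R^P$. Here $\epsilon$ and $J$ refer to a single sample, and $M_N,\Gamma_N$ refer to $N$ samples. For real $a>1$, Theorem 3 with one block gives a unique $\Sigma_a$ satisfying
$$
\Sigma_a^{-1}=a\,J(\Sigma_a).
$$

Call the noise *irreducibly symmetric* if the orthogonal maps preserving the law of $\epsilon-\mathbb E\epsilon$ have no common invariant subspace other than $0$ and $\mathbb R^P$. Examples include the uniform laws on $\ell_p$ balls, on the regular simplex, and on the nuclear and operator norm balls of matrices.

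**Theorem 4.** *Let the noise be log-concave and let $N\ge2$.*

*(a) Without further assumptions,*
$$
\mathbb E\,\Delta(\Gamma_N,\Sigma_N)\le C,\qquad \Delta(M_N,\Sigma_N)\le C\log\log(16P).
$$
*Moreover, $M_N\preceq C\,\Sigma_{N/L}$ whenever $N\ge2L$, where $L=C_0\log(2P)$.*

*(b) If the noise is irreducibly symmetric, then*
$$
\inf_{\tilde s}\ \sup_{s^0}\ \frac1P\,\mathbb E|\tilde s-s^0|^2\ \asymp\ q_N ,
$$
*where $q_N$ is the unique solution of*
$$
q=\frac1{N J[\epsilon_q]},\qquad J[\epsilon_q]=\frac1P\operatorname{tr}J(qI). \tag{5}
$$

Part (b) is equation (1), with $N$ scalar measurements per parameter. It holds for two samples in a huge dimension as well as in the classical limit. The proof also shows that doubling $N$ improves the minimax error by at most a universal factor. Hence these problems have no abrupt recovery transition.

For example, take noise uniform on the Euclidean ball of radius $\sqrt P$. Appendix F solves (5) and finds
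$$
q_N\asymp\min\Bigl(\frac1N,\ \frac P{N^2}\Bigr). \tag{6}
$$
So the sample mean is optimal up to a constant while $N$ is at most of order $P$. Only beyond that point does the hard boundary improve the rate.

### D. Inference with a prior

A log-concave prior on $s^0$, independent of the noise, acts as one more block, with $X_0=I$, $y^0=0$ and $\epsilon^0=-s^0$. The flat-prior posterior of the enlarged model is the Bayesian posterior, and $M$ is the minimum mean squared error matrix. Theorems 1–3 therefore apply, even if the original design has rank below $P$ and the prior does not factorize.

For comparison with [1], take i.i.d. log-concave signal and noise, and any design with $X^TX=\alpha I$. Theorem 1 shows that the per-component Bayes risk $q_s$ of every estimator satisfies
$$
q_s\ \ge\ \sup_{a,b>0}\ \frac{\Bigl(1-\sqrt{\alpha aJ[\epsilon_a]+bJ[s^0_b]}\Bigr)_+^2}{\alpha J[\epsilon_a]+J[s^0_b]} .
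$$
This is a finite-size counterpart of the bound $q_s\ge1/(\alpha J[\epsilon_{q_s}]+J[s^0])$ of [1]. It remains informative when $J[s^0]=\infty$.

### E. Inference from noiseless measurements

Suppose $y=Xs^0$, where $X$ is any matrix of rank $N<P$, and the signal is i.i.d. and log-concave. Apply Theorem 1 with $s^0$ as the noise and an orthonormal basis of $\ker X$ as the design. This gives
$$
q_s\ \ge\ \sup_{b>0}\ \frac{\Bigl(\sqrt{1-\alpha}-\sqrt{bJ[s^0_b]}\Bigr)_+^2}{J[s^0_b]} .
$$
Letting $b\to0$ recovers the bound $(1-\alpha)/J[s^0]$ of [1]. For a signal uniform on $[-1,1]$ that bound is zero. Here $J[s_b^0]\asymp b^{-1/2}$ for $b\le1$, so ours gives $q_s\ge c(1-\alpha)^2$ for every measurement matrix.

## III. DISCUSSION

The self-consistent Fisher information of the replica theory describes log-concave inference well outside the setting in which it was derived. Smoothing well below the self-consistent scale preserves the Cramér–Rao bound (Theorem 1). In block models, smoothing sufficiently far above it makes the bound attainable up to a constant (Theorem 2), and the crossover identifies the bulk of the posterior covariance (Theorem 3). For irreducibly symmetric location problems, it identifies the minimax rate (Theorem 4).

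These results have three limitations. The constants in Theorems 2–4 are not sharp. Without symmetry, our lower bounds concern averages over the spectrum and do not determine the error in each individual direction. Finally, our upper bounds use posterior means, which can be approximated by log-concave sampling [14]. We do not show that a convex M-estimator attains them, as [1] predicts for large random designs with i.i.d. signal and noise. Whether optimization can replace integration in Theorem 4(b) remains open.

## APPENDIX A: Gaussian smoothing

We use throughout Prékopa's theorem that marginals and convolutions of log-concave functions are log-concave. Differential entropy is denoted by $h$, and $g$ is an independent standard Gaussian vector.

**Lemma 1.** *Let $\epsilon$ be log-concave, $R\succ0$ and $Q\succeq0$. Then:*

*(i) $J(R+Q)\preceq(J(R)^{-1}+Q)^{-1}\preceq J(R)$;*

*(ii) $d(R+Q)\ge d(R)$;*

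*(iii) $\lambda\mapsto\lambda J(\lambda R)$ has a positive definite derivative.*

*Proof.* Let $p_R$ be the density of $x=\epsilon+R^{1/2}g$, and put $D=-\nabla^2\log p_R(x)$. Direct differentiation gives
$$
D=R^{-1}-R^{-1}\operatorname{Cov}(\epsilon\,|\,x)R^{-1}\prec R^{-1}.
$$
Log-concavity gives $D\succeq0$. Also $\mathbb ED=J(R)\succ0$. We use the standard heat flow identities [15]
$$
\partial_t\,h(p_{R+tQ})=\tfrac12\operatorname{tr}(QJ),\qquad \partial_t\,J(R+tQ)=-\mathbb E[DQD], \tag{A1}
$$
where the right sides are evaluated at $R+tQ$.

Since $\mathbb E[DQD]\succeq JQJ$, we have $\partial_tJ^{-1}\succeq Q$. This proves (i), which is the matrix form of Stam's inequality.

Next, put $W=\mathbb E[D-DRD]$. We have
$$
D-DRD=D^{1/2}(I-D^{1/2}RD^{1/2})D^{1/2},
$$
and the middle factor is positive definite. So $W\succeq0$. Moreover, $v^TWv=0$ would force $Dv=0$ almost surely, and then $Jv=0$. Hence $W\succ0$.

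By (A1), the derivative of $d$ in the direction $Q$ is $\operatorname{tr}(QW)$. The derivative in (iii) is $W$ evaluated at $\lambda R$. ∎

The calculation behind (iii) is familiar from stochastic localization [16]. We will use (ii) to compare smoothing shared by all measurements with smoothing applied to each separately.

**Reduction to conditional laws.** Write $\epsilon=Xw+e$, with $e$ orthogonal to the range of $X$. Then $(w,e)$ is jointly log-concave, and observing $y$ amounts to observing $(s^0+w,e)$. Consequently
$$
\hat s-s^0=w-\mathbb E[w\,|\,e],\qquad \Gamma=\operatorname{Cov}(w\,|\,e).
$$

Now give the signal an auxiliary prior $s\sim\mathcal N(0,S)$. Let $M_S$ be the Bayes error matrix and $\mathcal I(S)$ the mutual information between $s$ and $y$. Then
$$
M_S=\mathbb E\operatorname{Cov}(w\,|\,w+s,e),\qquad \mathcal I(S)=h(w+s\,|\,e)-h(w\,|\,e).
$$
The first formula shows that $M_S$ increases with $S$ and that $M_S\preceq M$.

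Let $J_e(S)$ be the smoothed Fisher information of the law of $w$ given $e$. The conditional mean of $s$ is $-S$ times the score of $w+s$. Together with (A1), this gives
$$
S^{-1}-S^{-1}M_SS^{-1}=\mathbb EJ_e(S)=2\nabla\mathcal I(S). \tag{A2}
$$
Differentiation under the expectation is justified by $0\preceq J_e(S)\preceq S^{-1}$.

## APPENDIX B: Proof of Theorem 1

Assume $d(R)<P$. Take $S=tF^{-1}$ with $t>0$, and put $Q=XSX^T$. We first show that
$$
P-\operatorname{tr}(S^{-1}M_S)\le d(R+Q). \tag{B1}
$$

Let $u=S^{-1/2}s$ and $y_\eta=y+\sqrt\eta\,g$, where $0\prec\eta I\preceq R$. The conditional mean $\mathbb E[u\,|\,y_\eta]$ is $-S^{1/2}X^T$ times the score of $y_\eta$. By Lemma 1(ii),
$$
\mathbb E\bigl|\mathbb E[u\,|\,y_\eta]\bigr|^2=\operatorname{tr}\bigl(QJ(Q+\eta I)\bigr)\le d(Q+\eta I)\le d(Q+R).
$$
For every bounded continuous $\varphi$, the left side is at least $2\mathbb E[u\cdot\varphi(y_\eta)]-\mathbb E|\varphi(y_\eta)|^2$. Let $\eta\to0$, and then take the supremum over $\varphi$. This supremum is $\mathbb E|\mathbb E[u\,|\,y]|^2=P-\operatorname{tr}(S^{-1}M_S)$, which proves (B1).

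By Lemma 1(i), $\operatorname{tr}(RJ(R+Q))\le d(R)$. By the same lemma and the Woodbury identity,
$$
X^TJ(R+Q)X\preceq(F^{-1}+S)^{-1}=\frac F{1+t}.
$$
Hence $d(R+Q)\le d(R)+Pt/(1+t)$. Substituting in (B1) and using $M\succeq M_S$ gives
$$
\operatorname{tr}(FM)\ge t\Bigl(\frac P{1+t}-d(R)\Bigr).
$$
The choice $1+t=\sqrt{P/d(R)}$ yields (2). ∎

## APPENDIX C: One ellipsoid for all conditional laws

The slicing theorem of Klartag and Lehec, which builds on a bound of Guan [11], has the following standard functional form. Every log-concave probability density $f$ on $\mathbb R^P$ satisfies
$$
(\sup f)\,(\det\operatorname{Cov}f)^{1/2}\le C^P. \tag{C1}
$$
Since $h(f)\ge-\log\sup f$, and Gaussians maximize entropy at fixed covariance,
$$
\bigl|2h(f)-\log\det\operatorname{Cov}f\bigr|\le CP. \tag{C2}
$$

The function $\Delta$ is a metric, invariant under linear changes of coordinates [17]. We also need, for $S\succeq0$,
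$$
|\log\det(S+T)-\log\det(S+T')|\le P\Delta(T,T')\le\log\frac{\det(T+T')^2}{\det T\,\det T'} . \tag{C3}
$$
The right inequality follows from $|\log\lambda|\le2\log(1+\lambda)-\log\lambda$. For the left, choose coordinates in which $T$ and $T'$ are diagonal, and let $T''$ be their entrywise maximum. Then
$$
0\le\log\frac{\det(S+T'')}{\det(S+T)}\le\log\frac{\det T''}{\det T}\le P\Delta(T,T'),
$$
and the same holds with $T'$ in the denominators. Subtracting the two gives the claim.

**Lemma 2.** *Let $(w,e)$ have a log-concave density, with $w\in\mathbb R^P$ and $e$ of any dimension. Put $\Gamma=\operatorname{Cov}(w\,|\,e)$. There is a deterministic $K\succ0$ such that:*

*(i) $\mathbb E\,\Delta(\Gamma,K)\le C$;*

*(ii) $|2\mathcal I(S)-\log\det(I+K^{-1}S)|\le CP$ for all $S\succ0$;*

*(iii) $\mathbb E\Gamma\preceq2\cdot4^PK$.*

The proof applies Colesanti's difference function [18] to each conditional law. The entropy comparison is in the spirit of Bobkov and Madiman [19].

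*Proof.* Let $f(w,e)$ be the joint density and $Z(e)$ its marginal. Define
$$
\tilde f(x,e)=\sup_u\sqrt{f(u+x,e)f(u-x,e)} .
$$
This function is jointly log-concave, and even in $x$.

*Step 1: its mass.* We recall the proof of Colesanti's inequality. Fix $e$ and suppress it. Log-concavity gives, for all $u$ and $a$,
$$
\sqrt{f(u+x)f(u-x)}\,f(a)\le f\Bigl(\frac{u+a+x}2\Bigr)f\Bigl(\frac{u+a-x}2\Bigr).
$$
Integrating over $a$ gives $\tilde f(x)Z\le2^P\int f(b+x/2)f(b-x/2)\,db$. Integrating over $x$ gives $\int\tilde f(x)\,dx\le2^PZ$.

Therefore $\psi(x)=\int\tilde f(x,e)\,de$ is even and log-concave, with total mass $m\le2^P$.

*Step 2: domination.* Let $w'$ be a conditionally independent copy of $w$ given $e$, and put $\xi=(w-w')/2$. By Cauchy–Schwarz, the joint density of $(\xi,e)$ satisfies
$$
\frac{2^P}{Z(e)}\int f(u+x,e)f(u-x,e)\,du\ \le\ 2^P\tilde f(x,e).
$$
In particular $m>0$. Put $\nu=\psi/m$ and $K=\operatorname{Cov}\nu$. The density of $\xi$ is then at most $4^P\nu$. Since $\mathbb E\xi\xi^T=\mathbb E\Gamma/2$, this proves (iii).

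From now on, choose coordinates in which $K=I$.

*Step 3: the conditional laws are not too small.* By Jensen's inequality,
$$
\psi(0)\ge\mathbb E\sup_u\frac{f(u,e)}{Z(e)}\ge \exp\bigl(-h(w\,|\,e)\bigr).
$$
By (C1), $\psi(0)=m\,\nu(0)\le C^P$. So $h(w\,|\,e)\ge-CP$, and (C2) gives
$$
\mathbb E\log\det\Gamma\ge-CP. \tag{C4}
$$

*Step 4: they are not too long.* Let $\rho$ be the convolution of $\nu$ with the standard Gaussian. It is even and log-concave with covariance $2I$, so $\rho(0)\ge \exp(-h(\rho))\ge c^P$. The inequality $\sqrt{\rho(x)\rho(0)}\le\rho(x/2)$ then gives $\int\sqrt\rho\le C^P$.

The density of $\xi+g$ is at most $4^P\rho$. Every density $r$ satisfies $h(r)\le2\log\int\sqrt r$, by Jensen's inequality. Therefore
$$
h(\xi+g\,|\,e)\le h(\xi+g)\le CP .
$$
Given $e$, the vector $\xi+g$ is log-concave with covariance $I+\Gamma/2$. So (C2) yields
$$
\mathbb E\log\det(I+\Gamma)\le CP. \tag{C5}
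$$

Equations (C3)–(C5) prove (i). Finally, (C2) shows that $2\mathcal I(S)$ is within $CP$ of $\mathbb E\log\det(\Gamma+S)-\mathbb E\log\det\Gamma$. Replacing $\Gamma$ by $K$ in both terms, using (C3) and (i), proves (ii). ∎

## APPENDIX D: Proof of Theorem 2

**Lemma 3.** *Let $\pi\propto \exp(-U)$ be a probability measure on $\mathbb R^P$, with $U$ smooth and convex. There is a universal $c_0$ such that, if $\nabla^2U\succeq I/2$ outside a set of $\pi$-measure at most $c_0/P$, then $\operatorname{Cov}\pi\preceq8I$.*

*Proof.* Let $\lambda$ be the largest eigenvalue of $\operatorname{Cov}\pi$, with unit eigenvector $v$. The Poincaré constant of a log-concave measure is at most $C\operatorname{tr}\operatorname{Cov}\pi\le CP\lambda$ [20].

Put $\mathcal L\varphi=\operatorname{tr}\nabla^2\varphi-\nabla U\cdot\nabla\varphi$. For $\varphi\in C_c^\infty$, let $a=\|\mathcal L\varphi\|_{L^2(\pi)}$. Bochner's identity and the Poincaré inequality give, respectively,
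$$
\mathbb E_\pi[\nabla\varphi^T\nabla^2U\,\nabla\varphi]\le a^2,\qquad \mathbb E_\pi|\nabla\varphi|^2\le CP\lambda a^2 .
$$
Splitting into the exceptional set and its complement, we obtain
$$
-\mathbb E_\pi[(v\cdot x)\mathcal L\varphi]=\mathbb E_\pi[v\cdot\nabla\varphi]\le\bigl(\sqrt2+\sqrt{Cc_0\lambda}\bigr)a .
$$
The functions $\mathcal L\varphi$ are dense in the mean zero subspace of $L^2(\pi)$ [21]. Hence $\sqrt\lambda\le\sqrt2+\sqrt{Cc_0\lambda}$. Choose $c_0$ with $Cc_0\le1/4$. ∎

Choose coordinates with $F=I$, and add independent noise $\mathcal N(0,R)$ to the data. This can only increase $M$, so let $w,e,\Gamma$ now refer to the smoothed model.

Let $U_\mu$ be the negative log density of the smoothed noise $\tilde\epsilon^\mu$. The Hessian of the conditional potential of $w$ is
$$
\sum_\mu X_\mu^T\,\nabla^2U_\mu(\tilde\epsilon^\mu)\,X_\mu .
$$
Unconditionally, these summands are independent and positive semidefinite, and their means sum to $I$. Each is at most $X_\mu^TR_\mu^{-1}X_\mu\preceq I/L$, where $L=C_0\log(2P)$.

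By the matrix Chernoff bound [22], the sum has an eigenvalue below $1/2$ with probability at most $P\exp(-L/8)$. For large $C_0$ this is at most $c_0/(2P)$. Markov's inequality and Lemma 3 then show that $\Gamma\preceq8I$ with probability at least $1/2$.

To pass to the expectation, fix a unit vector $v$ and apply Lemma 2 in dimension one to $(v\cdot w,e)$. It gives $k>0$ with
$$
\mathbb E\bigl|\log(v^T\Gamma v/k)\bigr|\le C,\qquad \mathbb E\,v^T\Gamma v\le8k .
$$
Since $v^T\Gamma v\le8$ with probability at least $1/2$, the first bound forces $k\le C$. The second then gives $v^TMv\le C$. ∎

## APPENDIX E: Proof of Theorem 3

Let $\mathcal I_{\rm MF}(S)$ be the sum over $\mu$ of the mutual informations between $s\sim\mathcal N(0,S)$ and $y^\mu$. The blocks are independent given $s$, so
$$
\mathcal I(S)\le\mathcal I_{\rm MF}(S).
$$
By (A1), $\nabla\mathcal I_{\rm MF}=\mathcal F/2$. Also, $\mathcal I_{\rm MF}(\lambda S)\to0$ as $\lambda\to0$, because entropy is continuous under vanishing Gaussian smoothing for laws of finite entropy and variance. Let $K$ be the matrix of Lemma 2.

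**Existence and uniqueness.** By Lemma 2(ii),
$$
\log\det S-2\kappa\,\mathcal I_{\rm MF}(S)\le\log\det S-\kappa\log\det(I+K^{-1}S)+C\kappa P .
$$
Since $\kappa>1$, the right side tends to $-\infty$ as $\Delta(S,K)\to\infty$. So the left side has a maximizer, which solves (3).

Suppose $\Sigma$ and $\Sigma'$ both solve (3), and the least $\lambda$ with $\Sigma'\preceq\lambda\Sigma$ exceeds one. By Lemma 1(i) and (iii),
$$
(\Sigma')^{-1}=\kappa\mathcal F(\Sigma')\succeq\kappa\mathcal F(\lambda\Sigma)\succ\frac\kappa\lambda\mathcal F(\Sigma)=(\lambda\Sigma)^{-1}.
$$
This contradicts the minimality of $\lambda$. So $\Sigma'\preceq\Sigma$, and by symmetry the two are equal.

Now choose coordinates with $\Sigma=I$, and define
$$
B_\lambda=I-\frac{M_{\lambda I}}\lambda,\qquad G_\lambda=\lambda\,\mathcal F(\lambda I).
$$
Here $B_\lambda$ is the fraction of prior variance explained by all the data, and $G_\lambda$ is the sum of the fractions explained by single blocks. Both increase with $\lambda$, by Lemma 1(iii) and (A2). Equation (3) says that $G_1=I/\kappa$.

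**Step 1: the data explain at least a quarter of the mean field prediction.** We claim that
$$
B_\lambda\succeq G_\lambda/4\qquad(0<\lambda\le1). \tag{E1}
$$
Add independent noise $\mathcal N(0,\lambda X_\mu X_\mu^T)$ to block $\mu$. In the notation of Appendix D, put
$$
D_\mu=\lambda X_\mu^T\,\nabla^2U_\mu(\tilde\epsilon^\mu)\,X_\mu,\qquad D=\sum_\mu D_\mu .
$$
The $D_\mu$ are independent, with $0\preceq D_\mu\preceq I$ and $\mathbb ED=G_\lambda\preceq I$. Hence
$$
\mathbb ED^2\preceq G_\lambda^2+\sum_\mu\mathbb ED_\mu^2\preceq2G_\lambda .
$$

The Brascamp–Lieb inequality [23] bounds the covariance of a smooth, strongly log-concave measure by the mean of the inverse Hessian of its potential. Apply it to the posterior given the smoothed data, and average over those data. Added noise only increases the Bayes error, so
$$
M_{\lambda I}/\lambda\preceq\mathbb E(I+D)^{-1}.
$$
Since $x/(1+x)\ge(3x-x^2)/4$ for $x\ge0$, we get $B_\lambda\succeq(3G_\lambda-\mathbb ED^2)/4\succeq G_\lambda/4$.

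**Step 2: little is explained below the scale $K$.** Let $\Pi_\lambda$ be the projection onto the eigenvectors of $K$ with eigenvalue above $\lambda$. We claim that
$$
\int_0^\infty\operatorname{tr}(\Pi_\lambda B_\lambda)\,\frac{d\lambda}\lambda\le CP. \tag{E2}
$$
Let $S_\lambda$ be obtained from $K$ by capping its eigenvalues at $\lambda$. Then $S_\lambda\preceq\lambda I$, and $\partial_\lambda S_\lambda=\Pi_\lambda$ except at finitely many points. By (A2) and the monotonicity of $M_S$,
$$
2\lambda\,\partial_\lambda\mathcal I(S_\lambda)=\operatorname{tr}\Bigl[\Pi_\lambda\Bigl(I-\frac{M_{S_\lambda}}\lambda\Bigr)\Bigr]\ge\operatorname{tr}(\Pi_\lambda B_\lambda).
$$
Since $\mathcal I\ge0$, the integral in (E2) is at most $2\mathcal I(K)$. This is at most $CP$ by Lemma 2(ii).

**Step 3: comparison of $K$ with $\Sigma$.** Let $k_j$ be the eigenvalues of $K$, and put $\Lambda_\pm=\sum_j(\pm\log k_j)_+$.

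For $\lambda\ge1$, (E1) gives $B_\lambda\succeq B_1\succeq I/(4\kappa)$. Since $\int_1^\infty\operatorname{tr}\Pi_\lambda\,d\lambda/\lambda=\Lambda_+$, (E2) yields
$$
\Lambda_+\le C\kappa P .
$$

For $\lambda\le1$, we have both $G_\lambda\preceq I/\kappa$ and $G_\lambda\preceq4B_\lambda$. Therefore
$$
\operatorname{tr}G_\lambda\le\frac1\kappa\operatorname{tr}(I-\Pi_\lambda)+4\operatorname{tr}(\Pi_\lambda B_\lambda).
$$
Using Lemma 2(ii) for the first inequality below and (E2) for the last,
$$
\Lambda_--CP\le2\mathcal I(I)\le2\mathcal I_{\rm MF}(I)=\int_0^1\operatorname{tr}G_\lambda\,\frac{d\lambda}\lambda\le\frac{\Lambda_-}\kappa+CP .
$$
Hence $\Lambda_-\le CP\kappa/(\kappa-1)$.

Adding the two bounds gives $\Delta(K,\Sigma)\le C\kappa^2/(\kappa-1)$. Lemma 2(i) and the triangle inequality prove (4). ∎

## APPENDIX F: Location problems

Apply Theorem 3 with $k$ samples and $\kappa\in[2,8]$. It gives
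$$
\mathbb E\,\Delta(\Gamma_k,\Sigma_a)\le C\qquad(2k\le a\le8k). \tag{F1}
$$
For $a\ge2$ and $k=\lfloor a/2\rfloor$, the interval $[a,2a]$ lies in $[2k,8k]$. Repeated use of the triangle inequality therefore gives
$$
\Delta(\Sigma_a,\Sigma_b)\le C\bigl(1+|\log(a/b)|\bigr)\qquad(a,b\ge2). \tag{F2}
$$

**Proof of Theorem 4(a).** The first bound follows from (F1) and (F2).

If $N\ge2L$, take $R_\mu=\Sigma_{N/L}$ in Theorem 2. Then $F=L\Sigma_{N/L}^{-1}$, so its hypothesis holds and $M_N\preceq C\Sigma_{N/L}$. If $N<2L$, use $M_N\preceq M_1=\Gamma_1$ and (F1) with $k=1$. In both cases, (F2) gives
$$
\log\det(\Sigma_N^{-1}M_N)\le CP(1+\log L).
$$

The function $t\mapsto(-\log t)_+$ is convex, and hence so is its trace on positive definite matrices. Jensen's inequality gives
$$
\sum_j\bigl(-\log\lambda_j(\Sigma_N^{-1}M_N)\bigr)_+\le P\,\mathbb E\,\Delta(\Gamma_N,\Sigma_N)\le CP .
$$
The identity $|\log t|=\log t+2(-\log t)_+$ completes the proof. ∎

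**Proof of Theorem 4(b).** The matrices $M_N$ and $\Sigma_a$ commute with the symmetry group, the latter by uniqueness. Their eigenspaces are therefore invariant, so $M_N=m_NI$ and $\Sigma_a=q_aI$. The matrices $J(qI)$ are scalar for the same reason, so $q_N$ is the unique solution of (5). The minimax risk per component is $m_N$.

For the lower bound, part (a) gives
$$
m_N\ge\exp\Bigl(\frac1P\mathbb E\log\det\Gamma_N\Bigr)\ge c\,q_N .
$$

For the upper bound, we must rule out a few very large eigenvalues of $\Gamma_N$ dominating the risk. Let $k=\lfloor N/2\rfloor$, and let $\hat s_1,\hat s_2$ be the Pitman estimators from two disjoint groups of $k$ samples. For $T>1$, let $\Pi$ project onto the eigenvectors of the first group's posterior covariance with eigenvalue above $Tq_{2k}$. By (F1),
$$
\mathbb E\operatorname{tr}\Pi\le CP/\log T .
$$

The estimator $(I-\Pi)\hat s_1+\Pi\hat s_2$ is equivariant. Its two error components are orthogonal, and $\Pi$ is independent of $\hat s_2$. Hence
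$$
m_N\le Tq_{2k}+\frac C{\log T}\,m_k .
$$
Put $r_N=m_N/q_{2N}$. By (F2), $q_{2k}\le Cq_{2N}$. A sufficiently large universal $T$ therefore gives
$$
r_N\le C+\tfrac12\,r_{\lfloor N/2\rfloor}.
$$
Finally, $\Gamma_1=m_1I$ is deterministic, so (F1) gives $r_1\le C$. By induction $r_N\le C$ for all $N$, and (F2) gives $m_N\le Cq_N$. ∎

**Derivation of (6).** Let $\epsilon$ be uniform on the ball $\mathcal B$ of radius $\sqrt P$. Put $x=\epsilon+\sqrt q\,g$ and $H(q)=qJ[\epsilon_q]$. We show that
$$
H(q)\asymp q+\sqrt{q/P}\qquad(q\le1).
$$

*Lower bound.* Each coordinate of $\epsilon$ has variance at most one, so $H(q)\ge q/(1+q)$. This also shows that $q_N\le1$.

The score of $x$ is $(\mathbb E[\epsilon\,|\,x]-x)/q$, and $\mathbb E[\epsilon\,|\,x]\in\mathcal B$. Hence
$$
PH(q)\ge\mathbb E\operatorname{dist}(x,\mathcal B)^2/q .
$$
If $Pq\le1$, then $\epsilon$ lies within $\sqrt q$ of the boundary with probability at least $c\sqrt{Pq}$. If, in addition, the radial component $g_1$ of $g$ exceeds $2$, then $\operatorname{dist}(x,\mathcal B)\ge\sqrt q$. Thus $PH(q)\ge c\sqrt{Pq}$.

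*Upper bound.* Put $\phi=\operatorname{dist}(\cdot,\mathcal B)^2/(2q)$. Gibbs' inequality and radial integration give
$$
h(x)-h(\epsilon)\le\mathbb E\phi(x)+\log\frac{\int e^{-\phi}}{\operatorname{vol}\mathcal B}\le\mathbb E\phi(x)+\log\Bigl(1+\sqrt{2\pi Pq}\;e^{Pq/2}\Bigr).
$$
From $|x|-\sqrt P\le(|x|^2-P)/(2\sqrt P)$ we get $\operatorname{dist}(x,\mathcal B)\le(Y-V)_+$, where
$$
Y=\sqrt q\,|g_1|+\frac{q|g|^2}{2\sqrt P},\qquad V=\frac{\sqrt P-|\epsilon|}2 .
$$
These variables are independent, and $V\ge0$ has density at most $2\sqrt P$. Therefore
$$
\mathbb E\phi(x)\le\frac1{2q}\min\bigl(\mathbb EY^2,\ \sqrt P\,\mathbb EY^3\bigr)\le C\bigl(Pq+\sqrt{Pq}\bigr).
$$
So $h(x)-h(\epsilon)\le C(Pq+\sqrt{Pq})$ for all $q>0$.

By (A1), this entropy difference equals $\frac P2\int_0^qH(t)\,dt/t$. Since $H$ is increasing, applying the bound at $2q$ gives $H(q)\le C(q+\sqrt{q/P})$. Solving $H(q)=1/N$ yields (6). ∎
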